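\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\tR}{\tilde{R}}
\newcommand{\tbR}{\tilde{\mathbf{R}}}
\newcommand{\hbR}{\hat{\mathbf{R}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tL}{\tilde{\mathcal{L}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ts}{\tilde{\theta}^*}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\allowdisplaybreaks

\title{Near-optimal Convergence for Generalized Rate Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
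We study the training of classifiers under constraints that are non-linear functions of classification rates, given $T$ stochastic queries to the rates and to the gradients of their convex surrogates. For convex constraints, Narasimhan, Cotter and Gupta (2019) bounded the optimality gap and the constraint violation by $\cO(T^{-1/4})$. We obtain a gap of $\cO(T^{-1/2})$ and a violation of $T^{-1/2}(\log\log T)^{1/2+o(1)}$, for all quasi-convex constraints and without Slater's condition. Even for stochastic convex programs with no surrogates, this improves the recent $\cO(T^{-1/2}\log T)$ violation bound of Yu, Lee and Lee (2026). We then determine the best possible convergence rate, up to logarithmic factors, for non-convex metrics. It is $T^{-2/(M+3)}$ for a constraint on a sum of $M$ ratios, a case that Narasimhan et al.\ treated heuristically, and $T^{-2/(K+3)}$ for arbitrary monotone Lipschitz functions of $K$ rates.
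\end{abstract}

\section{Introduction}
Requirements on a classifier are often stated through non-linear functions of its prediction rates. A bound on the G-mean or on a KL-divergence is a convex condition on the rates. Predictive parity, F-measure parity and limits on churn involve sums of ratios of rates, and are not convex. In both cases the rates are averages of indicators, so they offer no useful gradients in the model parameters.

Narasimhan, Cotter and Gupta \cite{NCG19} approach these problems with a game among the model, a vector of slack variables and a vector of Lagrange multipliers, in which only the model player uses surrogates. Their main result for constrained problems \cite[Theorem 4]{NCG19} assumes strictly convex constraints. For any $\omega\in(0,1/2)$, it gives an optimality gap of $\cO(T^{\omega-1/2})$ and a constraint violation of $\cO(T^{-\omega})$ after $T$ iterations, so the larger of the two bounds is at best $\cO(T^{-1/4})$. Their algorithms for sums of ratios come with no guarantee.

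In this paper, we remove this trade-off and then remove the convexity assumption. We keep their comparator, and we continue to measure feasibility with the true rates. For each class of metrics that we consider, we also prove that the exponent of $T$ cannot be improved by any algorithm with the same access to the problem. Table \ref{tab:rates} lists the guarantees.

\subsection{Related work}
Giving the surrogates to one player only is an idea of Cotter et al.\ (2019) \cite{CJS19}. Their swap-regret algorithm for linear rate constraints converges as $\cO(T^{-1/2})$, with a constant that grows as the margin of strict feasibility shrinks. An adaptation to non-linear metrics is outlined in \cite[Appendix E]{NCG19}. Algorithms that call a cost-sensitive learner in place of a surrogate are developed in \cite{Agarwal18,NRT22} for linear, convex and single-ratio metrics.

For stochastic convex programs, the $\cO(T^{-1/2})$ bounds of \cite{YNW17,BDL19} depend on a Slater margin or on the norm of an optimal multiplier. Building on Sinha and Vaze (2024) \cite{SV24}, Yu et al.\ (2026) \cite{YLL26} recently dispensed with both. Their Theorem 2 gives, for fixed confidence, an average regret of $\cO(T^{-1/2})$ and an average violation of $\cO(T^{-1/2}\log T)$. This is the closest result to our Theorem \ref{thm:convex}. It holds online and with adversarial losses, whereas our improvement concerns a fixed problem. Our search borrows two devices. Bisection over the exponent of an unknown scale was used by Carmon and Hinder \cite{CH22} to tune step sizes, and the mixing of solutions for two neighboring multipliers is familiar from Jain and Vazirani \cite{JV01}.

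Minimizing a sum of ratios is NP-hard in general \cite{FJ01}. When few ratios are involved, one can enumerate convex sub-problems, as Celis et al.\ (2019) \cite{Celis19} do for predictive parity, or enumerate an approximate Pareto front \cite{MS13}. Grids of spacing $\sqrt\epsilon$ with error $\epsilon$ appear in non-convex quadratic programming \cite{Vavasis92} and in the approximation of convex bodies \cite{Dudley74,BI75}, and we use the same principle. We know of no earlier matching upper and lower bounds for these problems in the stochastic first-order model.

\section{Problem Setup and Contributions}
\textbf{Notations.} Inequalities between vectors and the positive part $(\cdot)_+$ are taken coordinate-wise. We write $\1$ for the all-ones vector, $\Delta_N$ for the probability simplex in $\R^N$, and $\Pi_\Theta$ for Euclidean projection onto $\Theta$. The notation $\tO$ hides logarithmic factors.

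Let $f_\theta$ be a model whose parameter lies in a compact convex subset $\Theta$ of a Euclidean space, of diameter at most $B$. For distributions $D_1,\ldots,D_K$ over labeled examples, the rates are
\[
R_k(\theta)=\P_{(X,Y)\sim D_k}\big(Y=\mathrm{sign}(f_\theta(X))\big),\qquad \bR=(R_1,\ldots,R_K).
\]
Each rate has a convex surrogate $\tR_k$ with $R_k\le\tR_k\le H$ on $\Theta$, where $H\ge1$. We are also given a convex objective $g:\Theta\to[0,1]$. A stochastic model is a distribution $\mu$ on $\Theta$, for which we set $\bR(\mu)=\E_{\theta\sim\mu}[\bR(\theta)]$ and $g(\mu)=\E_{\theta\sim\mu}[g(\theta)]$.

A \emph{query} at $\theta$ returns $\hbR\in[0,1]^K$, $\hat g\in[0,1]$, and vectors $v_0,\ldots,v_K$ of Euclidean norm at most $G$. Conditionally on the past, $\hbR$ and $\hat g$ have means $\bR(\theta)$ and $g(\theta)$, and the means of $v_0,\ldots,v_K$ are sub-gradients of $g,\tR_1,\ldots,\tR_K$ at $\theta$. An iteration of the surrogate-based algorithm in \cite{NCG19} makes one query. The bounds $B,G,H$ are known.

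Our upper bounds use only these properties of $R_k$, and not its form. A ``rate'' may therefore also be a constant in $[0,1]$, a convex combination of rates, or a convex loss in $[0,1]$ that serves as its own surrogate.

\subsection{Rate Metrics as Objective and Constraints}
A \emph{metric} is a lower semi-continuous function $\R_+^K\to\R\cup\{+\infty\}$ that is non-decreasing in each argument, and is finite and $L$-Lipschitz for the $\ell_\infty$-norm on $[0,1]^K$. A function that decreases in $R_k$ is brought to this form by passing to $1-R_k$, the rate for flipped labels. For metrics $\psi,\phi^1,\ldots,\phi^J$, we consider
\begin{align}
&\min_\mu\ \psi(\bR(\mu))&&\text{s.t.}\quad\phi^j(\bR(\mu))\le0,\ \ \forall j\in[J],\tag{P1}\label{P1}\\
&\min_\mu\ g(\mu)&&\text{s.t.}\quad\phi^j(\bR(\mu))\le0,\ \ \forall j\in[J].\tag{P2}\label{P2}
\end{align}
We call $\theta$ \emph{surrogate-feasible} if $\phi^j(\tbR(\theta))\le0$ for all $j$. As in \cite{NCG19}, the goal is a stochastic model that competes with every surrogate-feasible $\theta$ and nearly satisfies the constraints on the true rates.

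\subsection{Limitation of a Fixed Multiplier Radius}
If the multipliers are confined to a ball of radius $\kappa$, a no-regret analysis gives an inequality of the form
\begin{equation}
\text{gap}+\kappa\cdot\text{violation}\le\kappa\epsilon,\qquad\epsilon=\cO(T^{-1/2}).\label{eq:tradeoff}
\end{equation}
The gap is only known to be at least $-1$. Bounding the two terms separately therefore gives $\kappa\epsilon$ and $\epsilon+1/\kappa$, which balance at $T^{-1/4}$. However, the two terms cannot be large together: by \eqref{eq:tradeoff}, a run whose violation exceeds $\epsilon$ has a \emph{negative} gap. We will use such a run to cancel the gap of a second run whose violation is small.

\subsection{Our Contributions}
\begin{itemize}
\item For \eqref{P2} with quasi-convex constraints, we show that $\cO(\log\log T)$ runs of the game contain two whose mixture is nearly optimal and nearly feasible. The bound needs no feasibility margin, is independent of $J$, and is logarithmic in $K$ (Section \ref{sec:convex}).
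\item For a constraint on a sum of $M$ ratios, we prove global convergence at the rate $\tO(T^{-2/(M+3)})$ (Section \ref{sec:ratios}).
\item For \eqref{P1} with no convexity assumption on the metrics, we prove the rate $\tO(T^{-2/(K+3)})$. One set of queries serves all metrics simultaneously (Section \ref{sec:monotone}).
\item We show that all three exponents are optimal (Section \ref{sec:lower}).
\end{itemize}

\begin{table}[t]
\centering
\caption{Guarantees after $T$ queries, with the confidence and all problem constants fixed. ``Margin'' indicates whether strict feasibility is assumed, and $\ell=\lceil\log_2\log_2T\rceil$. The last column is the lower bound on the violation from Theorem \ref{thm:lower}.}
\label{tab:rates}
\vspace{5pt}
\small
\begin{tabular}{llcccc}
\toprule
\textbf{Result}&\textbf{Constraints}&\textbf{Margin}&\textbf{Opt.\ Gap}&\textbf{Violation}&\textbf{Lower Bound}\\
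\midrule
\cite{CJS19}&linear in rates&yes&$T^{-1/2}$&$T^{-1/2}$&\\
\cite{NCG19}&strictly convex in rates&no&$T^{\omega-1/2}$&$T^{-\omega}$&\\
\cite{YLL26}&convex in $\theta$&no&$T^{-1/2}$&$T^{-1/2}\log T$&\\
\midrule
Thm.\ \ref{thm:convex}&quasi-convex in rates&no&$T^{-1/2}$&$T^{-1/2}\sqrt{\ell\log\ell}$&$T^{-1/2}$\\
Thm.\ \ref{thm:ratios}&sum of $M$ ratios&no&$\tO(T^{-\frac2{M+3}})$&$\tO(T^{-\frac2{M+3}})$&$T^{-\frac2{M+3}}$\\
Thm.\ \ref{thm:monotone}&monotone in $K$ rates&no&$\tO(T^{-\frac2{K+3}})$&$\tO(T^{-\frac2{K+3}})$&$T^{-\frac2{K+3}}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Convex Rate Metric Objective}
All our algorithms call one subroutine, which minimizes $s\,g(\mu)+h(\bR(\mu))$ for a weight $s\in[0,1]$ and a convex function $h$. It is the three-player game of \cite{NCG19}, with exponential weights for the multipliers. Define
\[
\cL_1(\xi;\lambda)=h(\xi)-\ip{\lambda}{\xi},\qquad \tL_2(\theta;\lambda)=s\,g(\theta)+\ip{\lambda}{\tbR(\theta)}.
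\]
The $\xi$-player minimizes $\cL_1$ exactly, which is a convex problem in $K$ variables and needs no queries. The $\theta$-player takes gradient steps on $\tL_2$. The $\lambda$-player sees estimates of the true rates and keeps $\|\lambda\|_1\le1$, so $1/s$ plays the role of the radius $\kappa$. The details are in Algorithm \ref{alg:game}.

\begin{algorithm}[t]
\caption{$\textsc{Game}(s,h,n)$}\label{alg:game}
\begin{algorithmic}
\STATE Initialize: $\theta^1\in\Theta$, $S^0=0\in\R^K$, $\eta_\theta=B/(2G\sqrt n)$, $\eta_\lambda=\sqrt{2\ln(K+1)/n}\,/H$
\FOR{$t=1$ to $n$}
\STATE $\lambda^t_k=\exp(\eta_\lambda S^{t-1}_k)\big/\big(1+\sum_{l=1}^K\exp(\eta_\lambda S^{t-1}_l)\big)$ for $k\in[K]$
\STATE $\xi^t\in\operatorname{argmin}_{\xi\in[0,H]^K}\cL_1(\xi;\lambda^t)$
\STATE Query $\theta^t$ to get $\hbR^t,\hat g^t,v^t_0,\ldots,v^t_K$, and set $\nabla^t=s\,v_0^t+\sum_{k=1}^K\lambda_k^tv_k^t$
\STATE $\theta^{t+1}=\Pi_\Theta(\theta^t-\eta_\theta\nabla^t)$ and $S^t=S^{t-1}+\hbR^t-\xi^t$
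\ENDFOR
\RETURN $\mu=\mathrm{Unif}(\theta^1,\ldots,\theta^n)$, \ $\hat r=\frac1n\sum_t\hbR^t$, \ $\hat g=\frac1n\sum_t\hat g^t$
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:game}
Let $s\in[0,1]$, and let $h:\R^K\to\R$ be convex, non-decreasing and $1$-Lipschitz for the $\ell_\infty$-norm. For $\delta\in(0,1)$, define
\[
\epsilon(n,\delta)=5(H+GB)\sqrt{\frac{\ln((2K+4)/\delta)}{n}}.
\]
With probability at least $1-\delta$, the output of Algorithm \ref{alg:game} satisfies $\|\hat r-\bR(\mu)\|_\infty\le\epsilon(n,\delta)$, $|\hat g-g(\mu)|\le\epsilon(n,\delta)$, and
\[
s\,g(\mu)+h(\hat r)\le\min_{\theta\in\Theta}\big\{s\,g(\theta)+h(\tbR(\theta))\big\}+\epsilon(n,\delta).
\]
\end{lem}
This is a variant of \cite[Theorem 2]{NCG19}. We prove it in Appendix \ref{app:game} to keep the paper self-contained.

\section{Generalized Rate Metric Constraints}
For a non-empty compact convex set $C\subseteq[0,H]^K$, define
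\[
d_C(r)=\min_{\xi\in C}\|(r-\xi)_+\|_\infty .
\]
This function vanishes on $C$, is non-decreasing, and is $1$-Lipschitz for the $\ell_\infty$-norm. It is convex, being a partial minimum of a jointly convex function over a convex set. Lemma \ref{lem:game} therefore applies with $h=d_C$.

\subsection{Case of Quasi-convex $\phi$}\label{sec:convex}
When each $\phi^j$ is quasi-convex, the set
\begin{equation}
C=\{\xi\in[0,H]^K:\ \phi^j(\xi)\le0,\ \forall j\in[J]\}\label{eq:C}
\end{equation}
is compact and convex. For a budget $T\ge8$, set
\begin{equation}
\ell=\lceil\log_2\log_2T\rceil,\quad n=\Big\lfloor\frac{T}{2\ell+2}\Big\rfloor,\quad
\epsilon_0=\epsilon\Big(\Big\lfloor\frac T2\Big\rfloor,\frac\delta2\Big),\quad
\epsilon_1=\epsilon\Big(n,\frac{\delta}{2\ell+2}\Big).\label{eq:params}
\end{equation}
Algorithm \ref{alg:search} looks for radii $2^i$ and $2^{i+1}$ whose observed violations lie on opposite sides of $2\epsilon_1$, and mixes the two runs. Bisection finds such a pair even if the violations are not monotone in $i$.

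\begin{algorithm}[t]
\caption{$\textsc{Search}(C,T,\delta)$, with the parameters in \eqref{eq:params}}\label{alg:search}
\begin{algorithmic}
\STATE \emph{Run $i$} computes $(\mu_i,\hat r_i,\hat g_i)=\textsc{Game}(2^{-i},d_C,n_i)$ and $c_i=d_C(\hat r_i)$, where $n_0=\lfloor T/2\rfloor$ and $n_i=n$ for $i>0$
\STATE Set $i=0$ and perform run $i$. If $c_i\le2\epsilon_1$, \textbf{return} $(\mu_0,\hat g_0)$
\STATE Set $i'=2^\ell$ and perform run $i'$. If $c_{i'}>2\epsilon_1$, \textbf{return} \textsc{fail}
\WHILE{$i'>i+1$}
\STATE Perform run $m=(i+i')/2$. If $c_m>2\epsilon_1$, set $i=m$; otherwise set $i'=m$
\ENDWHILE
\STATE Choose $w\in[0,1]$ with $w\,c_i+(1-w)\,c_{i+1}=2\epsilon_1$
\RETURN $\bar\mu=w\mu_i+(1-w)\mu_{i+1}$, \ $\hat g=w\hat g_i+(1-w)\hat g_{i+1}$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:convex}
Let $\phi^1,\ldots,\phi^J$ be quasi-convex metrics, let $\ts$ be any surrogate-feasible model for \eqref{P2}, and let $T\ge8$. Algorithm \ref{alg:search}, applied to the set \eqref{eq:C}, makes at most $T$ queries. With probability at least $1-\delta$, it returns a model $\bar\mu$ with
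\[
g(\bar\mu)\le g(\ts)+\epsilon_0\qquad\text{and}\qquad\phi^j(\bR(\bar\mu))\le3L\epsilon_1,\quad\forall j\in[J].
\]
Here, with absolute constants in the $\cO$ and $\ell=\lceil\log_2\log_2T\rceil$,
\[
\epsilon_0=\cO\bigg((H+GB)\sqrt{\frac{\log(2K/\delta)}{T}}\bigg),\qquad
\epsilon_1=\cO\bigg((H+GB)\sqrt{\frac{\ell\,\log(K\ell/\delta)}{T}}\bigg).
\]
\end{thm}
The proof is in Appendix \ref{app:convex}. The model $\bar\mu$ does not depend on the estimates $\hat g$, which are needed only in the next subsection.

\begin{rem}[\textbf{Stochastic convex programs}]
Take each $R_k=\tR_k$ to be a convex loss and each $\phi^j$ to be a coordinate minus a threshold. Theorem \ref{thm:convex} then applies to any feasible bounded Lipschitz convex program with expectation constraints, including programs that have no Lagrange multiplier. For such a program, it replaces the factor $\log T$ in the violation bound of \cite{YLL26} by $\sqrt{\ell\log\ell}$ and keeps the $\cO(T^{-1/2})$ gap.
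\end{rem}

\begin{rem}[\textbf{Non-Lipschitz constraints}]
Before it uses the Lipschitz assumption, the proof finds a point $\xi\in C$ with $\bR(\bar\mu)\le\xi+3\epsilon_1\1$. This conclusion also holds for the G-mean and the KL-divergence, which are not Lipschitz on the whole cube.
\end{rem}

\subsection{Case of Sum-of-ratios $\phi$}\label{sec:ratios}
We next consider
\begin{equation}
\min_\mu\ g(\mu)\quad\text{s.t.}\quad\sum_{m=1}^M\frac{a_m(\mu)}{b_m(\mu)}\le\gamma,\tag{P3}\label{P3}
\end{equation}
where $a_m$ and $b_m$ are non-negative combinations of classification rates. As in \cite{NCG19}, we assume that they are bounded away from zero. We rescale the numerator and denominator of each ratio by a common factor so that the coefficients in each sum to at most $1$. Then $a_m,b_m\in[\tau,1]$ on $\Theta$ for some known $\tau>0$, and $\bR=(a,\1-b)$ is a vector of $K=2M$ rates. We write its surrogate as $\tbR=(\tilde a,\1-\tilde b)$, so $\tilde a_m\ge a_m$ is convex and $\tilde b_m\le b_m$ is concave. A model $\theta$ is \emph{surrogate-feasible} for \eqref{P3} if all $\tilde b_m(\theta)>0$ and $\sum_m\tilde a_m(\theta)/\tilde b_m(\theta)\le\gamma$. The existence of such a model forces $\gamma\ge\tau$.

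Our plan is to cover the feasible region by few convex sets. For any $u\in\R^M$, the Cauchy--Schwarz inequality gives
\begin{equation}
\sum_{m}\frac{a_m}{b_m}\ \le\ \Phi_u(a,b):=\Big(\sum_me^{-u_m}a_m^2\Big)^{1/2}\Big(\sum_me^{u_m}b_m^{-2}\Big)^{1/2}.\label{eq:CS}
\end{equation}
This is related to the term-by-term bound $a/b\le ya^2+1/(4yb^2)$ used in fractional programming \cite{ZQY24}. The sub-level sets of $\Phi_u$ are convex, and the loss in \eqref{eq:CS} is quadratic in the distance from $u$ to its best value. Moreover, $\Phi_u$ is unchanged when a multiple of $\1$ is added to $u$. A coarse grid in $M-1$ dimensions is therefore enough. With $\zeta=T^{-1/(M+3)}$ and $W=2\ln(\gamma/\tau)$, let
\begin{align*}
\mathcal U&=\{u\in(\zeta\Z)^M:\ u_M=0,\ \|u\|_\infty\le W+\zeta/2\},\\
C_u&=\{(a,\1-b):\ a\in[0,H]^M,\ b\in[\tau/\gamma,1]^M,\ \Phi_u(a,b)\le\gamma(1+\zeta^2)\}.
\end{align*}

\paragraph{Sum-of-ratios optimizer.} For each $u\in\mathcal U$, call $\textsc{Search}(C_u,\lfloor T/|\mathcal U|\rfloor,\delta/|\mathcal U|)$. Among the calls that do not fail, return the model with the smallest estimate $\hat g$.

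\begin{thm}\label{thm:ratios}
Let $\ts$ be any surrogate-feasible model for \eqref{P3}, and suppose $T^{4/(M+3)}\ge8(2W+2)^{M-1}$. The sum-of-ratios optimizer makes at most $T$ queries. With probability at least $1-\delta$, it returns a model $\bar\mu$ with
\[
\max\bigg\{g(\bar\mu)-g(\ts),\ \ \sum_{m=1}^M\frac{a_m(\bar\mu)}{b_m(\bar\mu)}-\gamma\bigg\}
\le\cO\Big(T^{-\frac2{M+3}}\sqrt{\log(T/\delta)\,\log\log T}\Big),
\]
where the constant depends only on $M,\gamma,\tau$ and $H+GB$.
\end{thm}
The proof is in Appendix \ref{app:ratios}.

\begin{rem}[\textbf{Parity constraints}]
Since $-a/b=(b-a)/b-1$, an upper bound on the difference between the precisions, or the F-measures, of two groups has the form \eqref{P3} with $M=2$. When the resulting numerators are bounded away from zero, Theorem \ref{thm:ratios} gives the rate $\tO(T^{-2/5})$. This is faster than the rate proved in \cite{NCG19} for convex constraints.
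\end{rem}

\subsection{Case of General Monotone $\psi$ and $\phi$}\label{sec:monotone}
For arbitrary metrics, the feasible region may have no small convex cover. We instead approximate the set of attainable rates. Following the idea of Bronshtein and Ivanov \cite{BI75}, we project a coarse grid of outside points onto this set. With $\zeta=T^{-1/(K+3)}$, let
\[
\mathcal Z=\Big\{z\in\R^K:\ \sum_kz_k=-1,\ \text{ and }z_k\in\zeta\Z,\ |z_k|\le KH+2\text{ for all }k<K\Big\}.
\]
Set $n=\lfloor T/|\mathcal Z|\rfloor$, $\epsilon_2=\epsilon(n,\delta/|\mathcal Z|)$ and $\rho=K\zeta^2/4+\sqrt K\epsilon_2$.

\paragraph{Monotone optimizer.} For each $z\in\mathcal Z$, obtain $\mu_z$ and $\hat r_z$ from $\textsc{Game}(0,h_z,n)$, where $h_z(r)=\|(r-z)_+\|_2/\sqrt K$. For a distribution $w$ on $\mathcal Z$, write $q(w)=(\sum_zw_z\hat r_z-\rho\1)_+$. Choose $w$ to minimize $\psi(q(w))$ subject to $\phi^j(q(w))\le0$ for all $j$, and return $\bar\mu=\sum_zw_z\mu_z$.

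\medskip
The last step is a possibly non-convex problem over a known polytope in $\R^K$. It makes no queries, and it is the only step that involves the metrics.

\begin{thm}\label{thm:monotone}
Suppose $T^{4/(K+3)}\ge2(2KH+5)^{K-1}$. The monotone optimizer makes at most $T$ queries. With probability at least $1-\delta$, simultaneously for all metrics $\psi,\phi^1,\ldots,\phi^J$ and all models $\ts$ that are surrogate-feasible for \eqref{P1}, it returns a model $\bar\mu$ with
\[
\max\Big\{\psi(\bR(\bar\mu))-\psi(\tbR(\ts)),\ \max_j\phi^j(\bR(\bar\mu))\Big\}\le L(\rho+\epsilon_2)=\cO\Big(L\,T^{-\frac2{K+3}}\sqrt{\log(T/\delta)}\Big),
\]
where the constant depends only on $K,H$ and $GB$.
\end{thm}
The proof is in Appendix \ref{app:monotone}. The theorem covers \eqref{P2} as well, if $g$ is counted as one of the $K$ rates.

\section{Lower Bounds}\label{sec:lower}
The exponents above are optimal even when the surrogates are exact and the only task is to satisfy one constraint.

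\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all $M,T\ge1$. Consider either
\begin{enumerate}
\item[(a)] problem \eqref{P3} with $M$ ratios, $g=0$, $\gamma=M/2$ and $\tau=1/4$; or
\item[(b)] problem \eqref{P1} with $K=M$ rates, $\psi=0$, $J=1$ and $L=2M$.
\end{enumerate}
For every randomized algorithm that makes at most $T$ queries, there is a surrogate-feasible instance with $\tbR=\bR$, $H=1$, $G=\sqrt2$ and $B=2\sqrt M$ on which, with probability at least $1/3$, the returned stochastic model violates the constraint by at least $c\,M^{-2}\,T^{-2/(M+3)}$. For $M=1$, the constraint in (b) is strictly convex.
\end{thm}
The proof is in Appendix \ref{app:lower}. The case $M=1$ of (b) is also an instance of \eqref{P2}, and gives the $\Omega(T^{-1/2})$ bound in the setting of Theorem \ref{thm:convex}. For $M\ge2$, the dimension of $\Theta$ grows with $T$, as is usual when matching dimension-free upper bounds. The theorem counts queries. It does not bound the number of distinct training examples needed by a method that reuses them.

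\section{Conclusion}
We have determined the exponent of convergence for surrogate-based training with quasi-convex, sum-of-ratios and general monotone rate metrics. We do not know whether the factor $\sqrt{\ell\log\ell}$ in Theorem \ref{thm:convex}, or the logarithms in Theorems \ref{thm:ratios} and \ref{thm:monotone}, can be removed. As in \cite{NCG19}, the guarantees are relative to surrogate-feasible models, and they promise no solution when the surrogates are too loose for such a model to exist.

\appendix
\section{Preliminaries}
We use the following standard results.

\paragraph{Exponential weights \cite[Theorem 2.2]{CBL06}.} Suppose $N$ experts receive gains in an interval of length $A$ for $n$ rounds. Exponential weights with learning rate $\sqrt{8\ln N/n}\,/A$ has regret at most $A\sqrt{n\ln N/2}$ on every sequence of gains.

\paragraph{Online gradient descent \cite{Zinkevich03}.} If $\theta^{t+1}=\Pi_\Theta(\theta^t-\eta\nabla^t)$, then for every $\theta\in\Theta$,
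\[
\sum_{t=1}^n\ip{\nabla^t}{\theta^t-\theta}\le\frac{B^2}{2\eta}+\frac\eta2\sum_{t=1}^n\|\nabla^t\|_2^2 .
\]

\paragraph{Azuma--Hoeffding inequality.} Let $X_1,\ldots,X_n$ be adapted random variables in an interval of length $A$, and let $\E_t$ denote expectation given the past. With probability at least $1-e^{-\iota}$, we have $\frac1n\sum_t(X_t-\E_tX_t)\le A\sqrt{\iota/(2n)}$.

\paragraph{Divergence bounds.} Pinsker's inequality states that $|P(E)-Q(E)|\le\sqrt{\mathrm{KL}(P\|Q)/2}$ for every event $E$. For Bernoulli distributions with means $p,q\in[1/4,3/4]$,
\begin{equation}
\mathrm{KL}(p\|q)\le\frac{(p-q)^2}{q(1-q)}\le\frac{16}3(p-q)^2.\label{eq:kl}
\end{equation}

\section{Proof of Lemma \ref{lem:game}}\label{app:game}
The functions $g$ and $\tR_k$ are $G$-Lipschitz, so the minimum in the lemma is attained at some fixed $\theta^\circ$. Let $\iota=\ln((2K+4)/\delta)$, and note that $\iota\ge\max\{1,\ln(K+1)\}$. The iterates $\theta^t$ and $\lambda^t$ are determined before query $t$. Also $\lambda^t\ge0$, $\|\lambda^t\|_1\le1$ and $\|\nabla^t\|_2\le2G$.

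\textbf{Concentration.} We apply the Azuma--Hoeffding inequality $2K+4$ times: to $\pm\hat R^t_k$ for each $k$, to $\pm\hat g^t$, to $\ip{\lambda^t}{\hbR^t}$, and to $-\ip{\nabla^t}{\theta^t-\theta^\circ}$. With probability at least $1-\delta$, the claims on $\hat r$ and $\hat g$ hold, and
\begin{align}
\frac1n\sum_t\ip{\lambda^t}{\hbR^t}&\le\frac1n\sum_t\ip{\lambda^t}{\bR(\theta^t)}+\sqrt{\frac{\iota}{2n}}\le\frac1n\sum_t\ip{\lambda^t}{\tbR(\theta^t)}+\sqrt{\frac{\iota}{2n}},\label{eq:conc1}\\
\frac1n\sum_t\ip{\E_t\nabla^t}{\theta^t-\theta^\circ}&\le\frac1n\sum_t\ip{\nabla^t}{\theta^t-\theta^\circ}+4GB\sqrt{\frac\iota{2n}}.\label{eq:conc2}
\end{align}

\textbf{The $\theta$-player.} The vector $\E_t\nabla^t$ is a sub-gradient of $\tL_2(\cdot;\lambda^t)$ at $\theta^t$. By \eqref{eq:conc2} and the gradient descent bound,
\begin{equation}
\frac1n\sum_t\big[\tL_2(\theta^t;\lambda^t)-\tL_2(\theta^\circ;\lambda^t)\big]\le\frac{2GB}{\sqrt n}+4GB\sqrt{\frac\iota{2n}}\le5GB\sqrt{\frac\iota n}.\label{eq:theta}
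\end{equation}

\textbf{The $\lambda$-player.} This player runs exponential weights on $K+1$ experts, whose gains $0$ and $\hat R^t_k-\xi_k^t$ lie in $[-H,H]$. With $\bar\xi=\frac1n\sum_t\xi^t$, the regret bound gives
\begin{equation}
\|(\hat r-\bar\xi)_+\|_\infty\le\frac1n\sum_t\ip{\lambda^t}{\hbR^t-\xi^t}+H\sqrt{\frac{2\iota}n}.\label{eq:lambda}
\end{equation}

\textbf{The $\xi$-player.} Since $h$ is monotone and Lipschitz, $h(\hat r)\le h(\bar\xi)+\|(\hat r-\bar\xi)_+\|_\infty$. We apply Jensen's inequality and \eqref{eq:lambda}, then compare the best response $\xi^t$ with $\tbR(\theta^\circ)\in[0,H]^K$, and finally use \eqref{eq:conc1}:
\begin{align*}
s\,g(\mu)+h(\hat r)
&\le\frac1n\sum_t\big[s\,g(\theta^t)+\cL_1(\xi^t;\lambda^t)+\ip{\lambda^t}{\hbR^t}\big]+H\sqrt{2\iota/n}\\
&\le h(\tbR(\theta^\circ))+\frac1n\sum_t\big[s\,g(\theta^t)+\ip{\lambda^t}{\hbR^t-\tbR(\theta^\circ)}\big]+H\sqrt{2\iota/n}\\
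&\le s\,g(\theta^\circ)+h(\tbR(\theta^\circ))+\frac1n\sum_t\big[\tL_2(\theta^t;\lambda^t)-\tL_2(\theta^\circ;\lambda^t)\big]+3H\sqrt{\iota/n}.
\end{align*}
Substituting \eqref{eq:theta} proves the lemma.\qed

\section{Proof of Theorem \ref{thm:convex}}\label{app:convex}
\subsection{General Convergence Result}
We first analyze Algorithm \ref{alg:search} for an arbitrary convex target. Part 1 below does not assume that the target is attainable, which matters in Appendix \ref{app:ratios}.

\begin{lem}\label{lem:search}
Let $C\subseteq[0,H]^K$ be non-empty, compact and convex, and let $T\ge8$. Algorithm \ref{alg:search} makes at most $T$ queries, and with probability at least $1-\delta$ both of the following hold.
\begin{enumerate}
\item If it does not fail, its output satisfies $d_C(\bR(\bar\mu))\le3\epsilon_1$ and $|\hat g-g(\bar\mu)|\le\epsilon_1$.
\item If $\tbR(\ts)\in C$ for some $\ts\in\Theta$, then it does not fail, and $g(\bar\mu)\le g(\ts)+\epsilon_0$.
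\end{enumerate}
\end{lem}
\begin{proof}
For $T\ge8$ we have $n\ge1$. The difference $i'-i$ starts at $2^\ell$ and halves in each pass through the loop. So there are at most $\ell+1$ runs besides run $0$, and at most $\lfloor T/2\rfloor+(\ell+1)n\le T$ queries.

Apply Lemma \ref{lem:game} to each run, conditionally on the earlier ones. Use failure probability $\delta/2$ for run $0$ and $\delta/(2\ell+2)$ for each of the others. With probability at least $1-\delta$, its conclusions hold for all runs performed, with error $\epsilon_0\le\epsilon_1$ for run $0$ and error $\epsilon_1$ for the rest. We work on this event.

\textbf{Feasibility.} Each run satisfies $d_C(\bR(\mu_i))\le c_i+\epsilon_1$ and $|\hat g_i-g(\mu_i)|\le\epsilon_1$. This proves part 1 when $\mu_0$ is returned at the first step. If the loop is reached, it maintains $c_i>2\epsilon_1\ge c_{i'}$ and ends with $i'=i+1$, so the weight $w$ exists. By convexity of $d_C$,
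\[
d_C(\bR(\bar\mu))\le w(c_i+\epsilon_1)+(1-w)(c_{i+1}+\epsilon_1)=3\epsilon_1 .
\]
The bound on $\hat g$ follows by averaging.

\textbf{Optimality.} Since $d_C(\tbR(\ts))=0$, Lemma \ref{lem:game} gives, for each run performed,
\begin{equation}
g(\mu_i)-g(\ts)\le2^i(\epsilon_1-c_i),\label{eq:key}
\end{equation}
and for $i=0$ we may replace $\epsilon_1$ by $\epsilon_0$. As $c_0\ge0$, this proves part 2 when $\mu_0$ is returned at the first step.

Otherwise, run $2^\ell$ is performed. The left side of \eqref{eq:key} is at least $-1$, so
\[
c_{2^\ell}\le\epsilon_1+2^{-2^\ell}\le\epsilon_1+1/T\le2\epsilon_1,
\]
and the algorithm does not fail. For the final pair of runs, \eqref{eq:key} and the choice of $w$ give
\begin{align*}
g(\bar\mu)-g(\ts)&\le2^i\big[w(\epsilon_1-c_i)+2(1-w)(\epsilon_1-c_{i+1})\big]\\
&=2^i\big[(2-w)\epsilon_1-2\epsilon_1-(1-w)c_{i+1}\big]\ \le\ 0.\qedhere
\end{align*}
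\end{proof}

\subsection{Corollary for Quasi-convex Constraints}
\begin{proof}[Proof of Theorem \ref{thm:convex}]
The set \eqref{eq:C} contains $\tbR(\ts)$. Lemma \ref{lem:search} gives the bound on $g(\bar\mu)$, together with a point $\xi\in C$ such that $\bR(\bar\mu)\le\xi+3\epsilon_1\1$. Let $\xi'$ be the coordinate-wise minimum of $\xi$ and $\bR(\bar\mu)$. Then $\xi'\in[0,1]^K$ and $\|\bR(\bar\mu)-\xi'\|_\infty\le3\epsilon_1$. For every $j$, the Lipschitz property and monotonicity give
\[
\phi^j(\bR(\bar\mu))\le\phi^j(\xi')+3L\epsilon_1\le\phi^j(\xi)+3L\epsilon_1\le3L\epsilon_1.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:ratios}}\label{app:ratios}
We begin by showing that the sets $C_u$ form a convex cover.

\begin{lem}\label{lem:cover}
Each $C_u$ is a non-empty compact convex subset of $[0,H]^{2M}$. If $\ts$ is surrogate-feasible for \eqref{P3}, then $\tbR(\ts)\in C_u$ for some $u\in\mathcal U$.
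\end{lem}
\begin{proof}
The set $C_u$ is closed, lies in $[0,H]^{2M}$, and contains the point with $a=0$ and $b=\1$. Its defining inequality can be written as
\[
\Big(\sum_me^{-u_m}a_m^2\Big)^{1/2}\le\gamma(1+\zeta^2)\Big(\sum_me^{u_m}b_m^{-2}\Big)^{-1/2}.
\]
The left side is a norm of $a$. The right side is a positive multiple of a weighted power mean of $b$ with exponent $-2$, and is therefore concave for $b>0$. Hence $C_u$ is convex.

Now let $a=\tilde a(\ts)$ and $b=\tilde b(\ts)$. We have $\tau\le a_m\le\gamma b_m\le\gamma$, so $b_m\in[\tau/\gamma,1]$. Put $p_m=a_mb_m\in[\tau^2/\gamma,\gamma]$ and $q_m=a_m/b_m$. Then $|\ln(p_m/p_M)|\le W$. By rounding, there is $u\in\mathcal U$ for which $\nu_m=\ln(p_m/p_M)-u_m$ satisfies $|\nu_m|\le\zeta/2$ for all $m$. Since $a_m^2=q_mp_m$ and $b_m^{-2}=q_m/p_m$,
\[
\Phi_u(a,b)^2=\Big(\sum_mq_me^{\nu_m}\Big)\Big(\sum_mq_me^{-\nu_m}\Big)=\sum_{m,m'}q_mq_{m'}\cosh(\nu_m-\nu_{m'})\le\gamma^2\cosh\zeta .
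\]
Finally, $\cosh\zeta\le1+\zeta^2\le(1+\zeta^2)^2$ because $\zeta\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ratios}]
We have $|\mathcal U|\le((2W+2)/\zeta)^{M-1}$, and so
\[
T/|\mathcal U|\ge T^{4/(M+3)}/(2W+2)^{M-1}\ge8 .
\]
The calls make at most $T$ queries in total. With probability at least $1-\delta$, the conclusions of Lemma \ref{lem:search} hold for all of them, with the common value
\[
\epsilon_1=\cO\Big(T^{-2/(M+3)}\sqrt{\log(T/\delta)\log\log T}\Big).
\]

\textbf{Optimality.} By Lemma \ref{lem:cover} and part 2 of Lemma \ref{lem:search}, some call does not fail and returns a model with objective at most $g(\ts)+\epsilon_1$. Its estimate $\hat g$ is at most $g(\ts)+2\epsilon_1$. The selected model has an estimate no larger than this, so $g(\bar\mu)\le g(\ts)+3\epsilon_1$.

\textbf{Feasibility.} Let $u$ index the selected call. By part 1 of Lemma \ref{lem:search}, there is $(a',\1-b')\in C_u$ with $a_m(\bar\mu)\le a'_m+3\epsilon_1$ and $b'_m\le b_m(\bar\mu)+3\epsilon_1$ for all $m$. Put $q_m=a'_m/b'_m$. Then
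\[
a_m(\bar\mu)\le q_mb_m(\bar\mu)+3\epsilon_1(1+q_m),
\]
and $\sum_mq_m\le\gamma(1+\zeta^2)\le2\gamma$ by \eqref{eq:CS}. Dividing by $b_m(\bar\mu)\ge\tau$ and summing over $m$ gives
\[
\sum_m\frac{a_m(\bar\mu)}{b_m(\bar\mu)}\le\gamma+\gamma\zeta^2+\frac{3(M+2\gamma)\epsilon_1}{\tau}.
\]
Since $\zeta^2=T^{-2/(M+3)}$, the theorem follows.
\end{proof}

\section{Proof of Theorem \ref{thm:monotone}}\label{app:monotone}
We have $|\mathcal Z|\le((2KH+5)/\zeta)^{K-1}$, so $n\ge\lfloor T^{4/(K+3)}/(2KH+5)^{K-1}\rfloor\ge2$. This gives the stated order of $\rho+\epsilon_2$. Each $h_z$ is convex, non-decreasing and $1$-Lipschitz for the $\ell_\infty$-norm. By Lemma \ref{lem:game} and a union bound, with probability at least $1-\delta$, for all $z\in\mathcal Z$ and $\theta\in\Theta$,
\begin{equation}
\|(\hat r_z-z)_+\|_2\le\|\tbR(\theta)-z\|_2+\sqrt K\epsilon_2\qquad\text{and}\qquad\|\hat r_z-\bR(\mu_z)\|_\infty\le\epsilon_2.\label{eq:proj}
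\end{equation}
This event does not involve the metrics. We first show that on it, mixtures of the runs nearly dominate every model.

\begin{lem}\label{lem:dominate}
If \eqref{eq:proj} holds, then for every $\theta\in\Theta$ there is a distribution $w$ on $\mathcal Z$ with $\sum_zw_z\hat r_z\le\tbR(\theta)+\rho\1$.
\end{lem}
\begin{proof}
Write $r=\tbR(\theta)$. By von Neumann's minimax theorem, it suffices to find, for each $\lambda\in\Delta_K$, a distribution $w$ with $\ip{\lambda}{\sum_zw_z\hat r_z-r}\le\rho$.

Let $\sigma=1+\sum_kr_k\in[1,KH+1]$ and $y=r-\sigma\lambda$. Then $\sum_ky_k=-1$ and $\|y\|_\infty\le KH+1$. Round $y_1,\ldots,y_{K-1}$ to adjacent multiples of $\zeta$, independently and without bias, and choose the last coordinate so that the sum remains $-1$. This gives a random point $Z\in\mathcal Z$ with $\E Z=y$ and
\[
\E\|Z-y\|_2^2=2\sum_{k<K}\mathrm{Var}(Z_k)\le K\zeta^2/2 .
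\]
Consequently,
\[
\E\|r-Z\|_2\le\sqrt{\sigma^2\|\lambda\|_2^2+K\zeta^2/2}\le\sigma\|\lambda\|_2+\frac{K\zeta^2}{4\sigma\|\lambda\|_2}.
\]
Using $\lambda\ge0$, then \eqref{eq:proj}, $\sigma\ge1$ and $\|\lambda\|_2\le1$, we get
\[
\ip{\lambda}{\E\hat r_Z-y}=\E\ip{\lambda}{\hat r_Z-Z}\le\|\lambda\|_2\,\E\|(\hat r_Z-Z)_+\|_2\le\sigma\|\lambda\|_2^2+\rho .
\]
Since $\ip{\lambda}{r-y}=\sigma\|\lambda\|_2^2$, the law of $Z$ is the required distribution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:monotone}]
Lemma \ref{lem:dominate} and $\tbR(\ts)\ge0$ give a distribution $w^*$ with $q(w^*)\le\tbR(\ts)$. By monotonicity, $w^*$ is feasible in the last step of the optimizer. That step minimizes a continuous function over a non-empty compact set, and its solution $w$ satisfies
\[
\psi(q(w))\le\psi(\tbR(\ts))\qquad\text{and}\qquad\phi^j(q(w))\le0,\quad\forall j\in[J].
\]
Both $q(w)$ and $\bR(\bar\mu)$ lie in $[0,1]^K$, and $\|q(w)-\bR(\bar\mu)\|_\infty\le\rho+\epsilon_2$ by \eqref{eq:proj}. The Lipschitz property completes the proof.
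\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Any functions $R_k:\Theta\to[0,1]$ can be realized as classification rates. Under $D_k$, take $Y=1$ and $X=(k,U)$ with $U$ uniform on $[0,1]$, and let $f_\theta(k,U)=R_k(\theta)-U$. We may therefore specify the rates directly. We will construct convex functions $a_m$ and affine functions $b_m$. In case (a) we use $\bR=\tbR=(a,\1-b)$, and in case (b) we use $\bR=\tbR=a$. The functions $b_m$ are the same in all the instances being compared, and queries report their values and gradients exactly.

\subsection{Case of $M=1$}
Let $\Theta=[-1,1]$ and $\beta=1/(12\sqrt T)$. Consider the two instances $a(\theta)=1/2+\beta(1\pm\theta)$, with $b=1$ in case (a) and $\phi^1(r)=r^2-1/4$ in case (b). The model $\theta=\mp1$ is feasible. A stochastic model with mean $\bar\theta$ violates the constraint by at least $\beta(1\pm\bar\theta)$. A violation below $\beta$ therefore requires $\bar\theta<0$ in one instance and $\bar\theta>0$ in the other.

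A query returns a Bernoulli variable with mean $a(\theta)$ and, as the gradient, an independent random sign with mean $\pm\beta$. By \eqref{eq:kl} and the chain rule, the KL-divergence between the two laws of the transcript is at most $\frac{16}3(4\beta^2+\beta^2)T<2/9$. By Pinsker's inequality, the two probabilities of a violation below $\beta$ sum to at most $4/3$. One of them is thus at most $2/3$.

\subsection{Case of $M\ge2$}
We hide a feasible model among $N$ candidates, in such a way that each query carries information about only one of them.

\textbf{Construction.} Let $\varphi(x)=x/(1+x)$ and $\zeta=T^{-1/(M+3)}/(80M)$. For each choice of $\nu_1,\ldots,\nu_{M-1}\in\zeta\Z\cap[0,1/(20M)]$, set $\nu_M=-\sum_{m<M}\nu_m$ and define $x\in\R^M$ by $\varphi(x_m)=1/4+\nu_m$. These values lie in $[1/5,1/3]$, so $x\in[1/4,1/2]^M$. List the resulting points as $x^1,\ldots,x^N$. Since $\varphi$ is $1$-Lipschitz on $\R_+$, they satisfy
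\[
\sum_m\varphi(x^i_m)=\frac M4,\qquad\|x^i-x^j\|_2\ge\zeta\ \ (i\ne j),\qquad N\ge4\,T^{\frac{M-1}{M+3}}.
\]
Let $\Theta=\{(w,x):\ w\in\Delta_N,\ x=\sum_jw_jx^j\}$. This set is compact and convex, with diameter at most $\sqrt{2+M/16}\le2\sqrt M$. For $i\in\{0,1,\ldots,N\}$, instance $i$ is given by
\[
F_i(w)=\zeta^2\sum_{j\in[N]\setminus\{i\}}\big(w_j-\tfrac12\big)_+,\qquad a_m(w,x)=x_m+F_i(w),\qquad b_m(w,x)=\frac{1+x_m}2 .
\]
In case (b) we take $\phi^1(r)=\sum_m\varphi(r_m)-M/4$, which is non-decreasing and $M$-Lipschitz for the $\ell_\infty$-norm. At most one $w_j$ exceeds $1/2$, so $0\le F_i\le\zeta^2/2$ and $1/4\le a_m\le b_m\le3/4$. For $i\ge1$, the vertex with $w_i=1$ is feasible in instance $i$, in both cases. Instance $0$ serves only as a reference.

\textbf{A nearly feasible model identifies the instance.} On $[1/4,1/2]$ we have $\varphi''\le-1/2$, so $\varphi(x)+x^2/4$ is concave there. For $(w,x)\in\Theta$, Jensen's inequality gives
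\[
\sum_m\varphi(x_m)-\frac M4\ge\frac14\Big(\sum_jw_j\|x^j\|_2^2-\|x\|_2^2\Big)=\frac18\sum_{j,j'}w_jw_{j'}\|x^j-x^{j'}\|_2^2\ge\frac{\zeta^2}8\big(1-\max_jw_j\big).
\]
Let $\mu$ be a stochastic model with mean $(\bar w,\bar x)\in\Theta$. In instance $i$, convexity gives $a_m(\mu)\ge\bar x_m+F_i(\bar w)$, while $b_m(\mu)=(1+\bar x_m)/2\le1$. For case (a), it follows that $a_m(\mu)/b_m(\mu)\ge2\varphi(\bar x_m)+F_i(\bar w)$. For case (b), it follows that $\varphi(a_m(\mu))\ge\varphi(\bar x_m)+F_i(\bar w)/4$, because $\varphi'\ge1/4$ on $[0,1]$. In both cases the violation is at least
\[
\frac{\zeta^2}8\big(1-\max_j\bar w_j\big)+\frac14F_i(\bar w).
\]
Suppose that $i\ge1$ and $\bar w_i\le1/2$. If $\max_j\bar w_j\le3/4$, the first term is at least $\zeta^2/32$. Otherwise $\bar w_j>3/4$ for some $j\ne i$, and the second term is at least $\zeta^2/16$. Hence a violation below $\zeta^2/32$ in instance $i$ requires the event $E_i=\{\bar w_i>1/2\}$. The events $E_1,\ldots,E_N$ are disjoint.

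\textbf{The queries.} At $(w,x)$, the estimates of $a_1,\ldots,a_M$ are independent Bernoulli variables with the correct means. The gradient estimate for $a_m$ is the unit vector of the coordinate $x_m$, with one modification. If some $w_j>1/2$, we add $\sigma$ times the unit vector of the coordinate $w_j$. Here $\sigma$ is an independent random sign, shared by all $m$, with mean $\zeta^2$ if $j\ne i$ and mean $0$ if $j=i$. These estimates have norm at most $\sqrt2$, and their means are sub-gradients of the $a_m$.

The answers in instances $0$ and $i$ have the same law unless $w_i>1/2$. When $w_i>1/2$, they are determined by $M+1$ independent bits, whose means lie in $[1/4,3/4]$ and differ by at most $\zeta^2/2$ between the two instances. By \eqref{eq:kl}, their KL-divergence is at most $\frac43(M+1)\zeta^4\le2M\zeta^4$.

\textbf{Change of measure.} We conclude as in the bandit lower bound of Auer et al.\ \cite{Auer02}. Let $P_i$ be the law of the transcript and output in instance $i$. Let $T_i$ be the expected number of queries with $w_i>1/2$ under $P_0$, so that $\sum_iT_i\le T$. The chain rule gives $\mathrm{KL}(P_0\|P_i)\le2M\zeta^4T_i$. By the inequalities of Pinsker and Jensen,
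\[
\frac1N\sum_{i=1}^NP_i(E_i)\le\frac1N\sum_{i=1}^N\Big(P_0(E_i)+\sqrt{M\zeta^4T_i}\Big)\le\frac1N+\sqrt{\frac{M\zeta^4T}{N}}\le\frac12,
\]
where the last step uses $N\ge4$ and $\zeta^4T/N\le(80M)^{-4}$. So for some $i\in[N]$, with probability at least $1/2$ the violation in instance $i$ is at least
\[
\frac{\zeta^2}{32}=\frac{T^{-2/(M+3)}}{32\,(80M)^2}.
\]
Together with the case $M=1$, this proves the theorem with $c=1/(32\cdot80^2)$.\qed

\end{document}
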